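# Cancel First: A Short Proof of the Itô Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The Itô density estimator of Skreta et al. (2024) tracks the log-density of a diffusion model along any reverse-time SDE with the same diffusion coefficient. Its formula contains only first derivatives. Its standard proof, however, assumes a twice differentiable density, cites the classical Fokker–Planck equation, and converts it into a nonlinear equation for the logarithm. We remove these three steps by performing the central cancellation on a test function and taking the logarithm last. The resulting proof uses only basic Itô calculus and establishes the full theorem under strictly weaker hypotheses. For a reader who accepts the classical Fokker–Planck equation, it reduces to two lines.

## 1 Introduction

Combining pre-trained diffusion models at inference requires knowing how likely the current sample is under each of them. The probability flow ODE provides this information at the cost of a divergence of the score network. Skreta et al. (2024, Thm. 1) showed that along a stochastic trajectory the score alone is enough, whatever drift generates the trajectory. Karczewski et al. (2024) independently found the formula for the model's own reverse SDE.

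Both proofs compute the Laplacian of the log-density twice, once in the Fokker–Planck equation and once in Itô's lemma, and the two copies cancel. The calculation is short, but it rests on derivatives that do not occur in the result and need not exist. This leads to the question: ***Can the estimator be proved from scratch using only the derivatives that appear in it?***

**Present work.** We give such a proof by changing the order of operations. The Laplacians cancel already for the average of a test function over the forward process, which is automatically smooth in space. What remains is a linear first-order identity that passes directly to the density (Prop. 2). The scalar rule for the logarithm then gives the estimator (Thm. 1).

The simplification lies in prerequisites and algebra, and we do not claim a new mechanism. The original proof is already brief, and both of our devices have been used in neighbouring problems. Sec. 4 states exactly what is saved, and Sec. 5 gives the credits.

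## 2 Preliminaries

### 2.1 Forward and reverse-time processes

Let $X_t\in\mathbb R^d$ solve the forward SDE
$$
dX_t=f_t(X_t)\,dt+g_t\,dW_t,\qquad t\in[0,1], \tag{1}
$$
and let $q_t$ be the density of $X_t$. In reverse time $\tau=1-t$, consider any process
$$
dx_\tau=u_\tau\,d\tau+g_{1-\tau}\,d\overline W_\tau , \tag{2}
$$
where $\overline W$ is a Wiener process and $x_0$ has an arbitrary law. The drift $u$ is any progressively measurable process with $\int_0^1\|u_\tau\|\,d\tau<\infty$ almost surely. This covers every vector field $u_\tau(x_\tau)$ for which Eq. (2) has a solution. In differentials with respect to $\tau$, all functions of time and space are evaluated at $(1-\tau,x_\tau)$.

**Assumption (A).** The coefficient $g$ is deterministic and $g^2$ is continuous. The functions $f$ and $q$ and their first spatial derivatives are jointly continuous, and $q>0$.

The drift $f$ may be nonlinear with no growth bound, and $g$ may vanish. If (A) holds only for $0<t<1$, as for Gaussian noising of an empirical dataset, our results apply on every closed subinterval. This suffices for a differential identity.

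Skreta et al. leave their hypotheses implicit. Their proof treats $q$ as a positive $C^{1,2}$ solution (once continuously differentiable in time, twice in space) of the classical Fokker–Planck equation
$$
\partial_tq_t=-\langle\nabla,f_tq_t\rangle+\tfrac{g_t^2}{2}\Delta q_t , \tag{3}
$$
with $f$ continuously differentiable in space. This setting implies (A). In particular, Eq. (3) forces $g^2$ to be continuous, because a probability density cannot be harmonic on all of $\mathbb R^d$.

### 2.2 Tools

We use two textbook facts (Karatzas & Shreve, 1991, Secs. 3.2–3.3).

**Itô's lemma.** If $dY_s=b_s\,ds+\sigma_s\,dW_s$ with scalar $\sigma_s$, and $F\in C^{1,2}$, then
$$
dF(s,Y_s)=\langle\nabla F,dY_s\rangle+\Big(\partial_sF+\tfrac{\sigma_s^2}{2}\Delta F\Big)ds .
$$
For a positive continuous semimartingale $Q$ with quadratic variation $[Q]$, the scalar form of the lemma gives $d\log Q=dQ/Q-d[Q]/(2Q^2)$.

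**Continuity of the Itô integral.** If the $H^n$ are progressively measurable and $\int_0^1\|H^n_s\|^2ds\to0$ in probability, then $\int_0^\tau\langle H^n_s,dW_s\rangle\to0$ in probability for each $\tau$.

## 3 Deriving the estimator

**Method overview.** The standard proof has two complications.

- **(C1)** Passing from the SDE (1) to the PDE (3) moves two derivatives from a test function onto $q$, so $q$ must have them.
- **(C2)** Rewriting Eq. (3) for $\log q$ makes it nonlinear and requires the identity $\Delta q/q=\Delta\log q+\|\nabla\log q\|^2$.

Both concern a term that is about to cancel. We cancel it first, so neither arises.

### 3.1 Tracking the density

Fix a test function $\varphi\in C_c^\infty(\mathbb R^d)$ and define
$$
p_t(y)=\mathbb E\,\varphi(y-X_t)=(\varphi*q_t)(y),\qquad r_t=\varphi*\langle\nabla,f_tq_t\rangle .
$$

> **Proposition 1** [Smoothed marginals]. Under (A), $p\in C^{1,2}$ and
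> $$\partial_tp_t=-r_t+\tfrac{g_t^2}{2}\Delta p_t. \tag{4}$$

The proof is in App. A.1. Eq. (4) is the expectation of Itô's lemma, also called Dynkin's formula or the weak form of Eq. (3). It is the first line of the usual derivation of Eq. (3), and we need none of the later lines.

> **Proposition 2** [Linear density estimator]. Under (A), along every process (2),
> $$dq_{1-\tau}(x_\tau)=\langle\nabla q,dx_\tau\rangle+\langle\nabla,fq\rangle\,d\tau . \tag{5}$$

The proof is in App. A.2. Reversing time flips the sign of the Laplacian in Eq. (4), so it cancels the Itô correction of $p_{1-\tau}(x_\tau)$. Only first derivatives remain, and we can shrink $\varphi$ to a point mass.

### 3.2 Tracking the log-density

> **Theorem 1** [Itô density estimator (Skreta et al., 2024)]. Under (A), along the process (2) with **any** drift $u$,
> $$d\log q_{1-\tau}(x_\tau)=\langle dx_\tau,\nabla\log q\rangle+\Big(\langle\nabla,f\rangle+\Big\langle f-\tfrac{g^2}{2}\nabla\log q,\ \nabla\log q\Big\rangle\Big)d\tau . \tag{6}$$

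The proof is in App. A.3. If Eq. (3) is taken as given, as in the original paper, no test function is needed and the entire argument is
$$
\begin{aligned}
dq&=\langle\nabla q,dx_\tau\rangle+\big(-\partial_tq+\tfrac{g^2}{2}\Delta q\big)d\tau=\langle\nabla q,dx_\tau\rangle+\langle\nabla,fq\rangle\,d\tau,\\
d\log q&=\frac{dq}{q}-\frac{d[q]}{2q^2}=\langle\nabla\log q,dx_\tau\rangle+\Big(\langle\nabla,f\rangle+\langle f,\nabla\log q\rangle-\tfrac{g^2}{2}\|\nabla\log q\|^2\Big)d\tau .
\end{aligned}
$$

## 4 Comparison with existing proofs

**Table 1:** What each derivation needs beyond basic Itô calculus and (A).

| Derivation | Cited results | Further requirements |
|---|---|---|
| Skreta et al. (2024); Karczewski et al. (2024) | Classical Fokker–Planck equation | $q\in C^{1,2}$; nonlinear PDE for $\log q$ |
| Skreta et al. (2024, App. D) | Tweedie's formula | Linear $f$; expansions of transition kernels |
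| He et al. (2025) | Time reversal; forward–backward Girsanov formula | $g\neq0$; the hypotheses of both results |
| This note | None | None |

**The proof has fewer steps.** Written out from Eq. (1), the standard proof proceeds as follows:

1. Average Itô's lemma for a test function.
2. Move the second derivatives and the time derivative onto $q$.
3. Remove the test function.
4. Derive the PDE for $\log q$.
5. Apply Itô's lemma in reverse time.

We perform steps 1, 5 and 3, in that order. Step 2 disappears together with its regularity requirement, and step 4 becomes the scalar rule for $d\log Q$. In exchange, step 3 now uses the continuity of the Itô integral.

It is fair to count steps 1–3, because the equation they produce is equivalent to the theorem for smooth densities. Sec. 3.2 gives one direction, and the next proposition gives the other.

> **Proposition 3** [Converse]. Let $f,g$ be as in (A), and let $q\in C^{1,2}$ be any positive function. If Eq. (6) holds with $u=0$ from every starting time and point, then $q$ satisfies Eq. (3).

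The proof is in App. B.1.

**The hypotheses are strictly weaker.** The smoothness needed in step 2 does not follow from (A), even when the noise is nondegenerate.

> **Proposition 4** [A density that is not $C^2$]. For $d=2$ and $g\equiv1$, there is a globally Lipschitz drift $f\in C^1$ for which Eq. (1) has a positive stationary density $q\in C^1\setminus C^2$.

The proof is in App. B.2. Thm. 1 covers this example, while the standard proof does not apply as written. Neither proposition of this section is used to prove Thm. 1.

## 5 Related work

**Density estimators for diffusion models.** Thm. 1 and the cancellation behind it are due to Skreta et al. (2024) and, for the exact reverse drift, to Karczewski et al. (2024). Their intermediate PDE is the Hamilton–Jacobi–Bellman equation discussed by Berner et al. (2022). He et al. (2025) recover the estimator from a ratio of path measures, building on Anderson (1982) and Vargas et al. (2023). Their approach uses more theory and also extends to other generative processes.

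**Taking the logarithm last.** The closest antecedents of Prop. 2 come from the study of entropy dissipation. Fontbona & Jourdain (2016) derive a linear equation for a likelihood ratio along a reversed diffusion and then compose it with a convex function. Karatzas et al. (2020) compute the dynamics of this ratio and of its logarithm for Langevin diffusions. The backward SDE filter similarly follows a Fokker–Planck solution along a reverse-time process (see Archibald & Bao, 2022). These works use particular reverse drifts, and the two-line calculation in Sec. 3.2 is their device applied to an arbitrary one.

**Smoothing before applying Itô's lemma.** This technique is also standard. Krylov (2009) uses translated test functions for a distribution-valued Itô–Wentzell formula which, combined with the weak form of Eq. (3), would give a distributional version of Prop. 2. Gozzi & Russo (2006) and Ciccarella & Russo (2025) develop general chain rules for functions with one spatial derivative. We use none of these theorems.

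## 6 Conclusion

The Itô density estimator is the logarithm of the linear identity (5). That identity follows from applying Itô's lemma once in each direction of time, and the argument never differentiates the density twice in space or once in time.

**Limitations.** For a reader who grants smoothness and Eq. (3), the saving is a single computation, obtained by a known device. The more substantial gain is a complete proof that needs neither. Like the original theorem, our result concerns exact scores in continuous time.

**Future work.** The limit in App. A.2 uses continuity of the score. It would be natural to ask how far the same argument extends to scores that are only square-integrable along the trajectory.

## Reproducibility statement

The hypotheses and cited tools for Thm. 1 are stated in Sec. 2, and App. A contains its complete proof. App. B supports only the comparison in Sec. 4.

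# Appendix

## A Proofs for Sec. 3

### A.1 Proof of Prop. 1

> Under (A), $p\in C^{1,2}$ and $\partial_tp=-r+\tfrac{g^2}{2}\Delta p$.

*Proof.* For fixed $y$, Itô's lemma gives
$$
d\varphi(y-X_t)=-\big\langle\nabla\varphi(y-X_t),\,f_t(X_t)\,dt+g_t\,dW_t\big\rangle+\tfrac{g_t^2}{2}\Delta\varphi(y-X_t)\,dt .
$$
All integrands are bounded because $\varphi$ has compact support. Also,
$$
\mathbb E\langle\nabla\varphi(y-X_t),f_t(X_t)\rangle=\langle\nabla,\varphi*(f_tq_t)\rangle(y)=r_t(y).
$$
Taking expectations therefore gives $p_t-p_0=\int_0^t\big(-r_s+\tfrac{g_s^2}{2}\Delta p_s\big)ds$. By (A), the functions $g^2$, $r$, $p$ and all spatial derivatives of $p$ are jointly continuous, which proves both claims. ∎

### A.2 Proof of Prop. 2

> Under (A), $dq_{1-\tau}(x_\tau)=\langle\nabla q,dx_\tau\rangle+\langle\nabla,fq\rangle\,d\tau$.

*Proof.* By Itô's lemma and Eq. (4),
$$
dp_{1-\tau}(x_\tau)=\langle\nabla p,dx_\tau\rangle+\big(-\partial_tp+\tfrac{g^2}{2}\Delta p\big)d\tau=\langle\nabla p,dx_\tau\rangle+r\,d\tau . \tag{7}
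$$
Choose $\varphi\ge0$ with integral one and support in the ball of radius $1/n$, and let $n\to\infty$. The functions $p,\nabla p,r$ are the convolutions of $\varphi$ with the continuous functions $q,\nabla q,\langle\nabla,fq\rangle$. They converge to these functions uniformly on compact subsets of $[0,1]\times\mathbb R^d$, and hence uniformly along each continuous path of $x$.

In the integrated form of Eq. (7), the endpoint values and the $d\tau$-integrals thus converge almost surely, since $\int_0^1\|u_\tau\|d\tau<\infty$. The $d\overline W$-integral converges in probability by continuity of the Itô integral. The integrated form of Eq. (5) follows almost surely for each $\tau$, and then for all $\tau$ simultaneously because both sides are continuous. ∎

### A.3 Proof of Thm. 1

> Under (A), Eq. (6) holds for any drift $u$.

*Proof.* Put $Q_\tau=q_{1-\tau}(x_\tau)>0$. By Prop. 2,
$$
\frac{dQ_\tau}{Q_\tau}=\langle\nabla\log q,dx_\tau\rangle+\big(\langle\nabla,f\rangle+\langle f,\nabla\log q\rangle\big)d\tau,
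\qquad
\frac{d[Q]_\tau}{Q_\tau^2}=g^2\|\nabla\log q\|^2d\tau .
$$
Substituting into $d\log Q=dQ/Q-d[Q]/(2Q^2)$ gives Eq. (6). ∎

## B Proofs for Sec. 4

### B.1 Proof of Prop. 3

> For positive $q\in C^{1,2}$, Eq. (6) with $u=0$ from every starting time and point implies Eq. (3).

*Proof.* Start $x$ from $y$ at time $\tau_0<1$. Exponentiating Eq. (6) by the scalar Itô lemma gives Eq. (5). Subtracting Eq. (5) from Itô's lemma for $q_{1-\tau}(x_\tau)$ leaves
$$
\int_{\tau_0}^{\tau}\Big(-\partial_tq+\tfrac{g^2}{2}\Delta q-\langle\nabla,fq\rangle\Big)(1-s,x_s)\,ds=0 .
$$
The integrand is continuous. Dividing by $\tau-\tau_0$ and letting $\tau\downarrow\tau_0$ gives Eq. (3) at $(1-\tau_0,y)$. The case $t=0$ follows by continuity. ∎

### B.2 Proof of Prop. 4

> For $d=2$ and $g\equiv1$, some globally Lipschitz $C^1$ drift has a positive stationary density in $C^1\setminus C^2$.

*Proof.* Write $\rho=\|y\|$ and $\nabla^\perp=(-\partial_2,\partial_1)$. Let $L=\chi\log\log(1/\rho)$, where $\chi$ is a smooth radial cutoff that equals one near the origin and is supported in $\{\rho<1/2\}$. As $\rho\to0$, we have $\nabla L=o(\rho^{-1})$ and $\nabla^2L=o(\rho^{-2})$.

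Put $a=y_1y_2$ and $b=(y_1^2-y_2^2)/2$, so that $\nabla a=\nabla^\perp b$. Extended by zero at the origin, $aL$ and $bL$ are compactly supported and $C^1$. The same is true of
$$
V=\nabla(aL)-\nabla^\perp(bL)=a\nabla L-b\nabla^\perp L,
$$
because $V=o(\rho)$ and $\nabla V=o(1)$. With $\gamma$ the standard Gaussian density, define
$$
q=\gamma+\varepsilon\,aL,\qquad f=\frac{\nabla\gamma+\varepsilon V}{2q}.
$$
Since $aL$ is odd in $y_1$, the function $q$ is a positive $C^1$ probability density for small $\varepsilon>0$. It is not $C^2$, because $\partial_1\partial_2(aL)=L+o(1)\to\infty$ at the origin. The drift $f$ is $C^1$ and equals $-y/2$ outside a ball, so it is globally Lipschitz.

For every $\psi\in C_c^\infty(\mathbb R^2)$, integration by parts gives
$$
\int\big(\langle f,\nabla\psi\rangle+\tfrac12\Delta\psi\big)q
=\int\big\langle fq-\tfrac12\nabla q,\nabla\psi\big\rangle
=-\frac{\varepsilon}{2}\int\big\langle\nabla^\perp(bL),\nabla\psi\big\rangle=0 .
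$$
For an SDE with time-independent, globally Lipschitz coefficients and generator $\mathcal L$, Echeverría's theorem states that a probability measure $\mu$ with $\int\mathcal L\psi\,d\mu=0$ for all $\psi\in C_c^\infty$ is stationary (Ethier & Kurtz, 1986, Ch. 4, Thm. 9.17). Hence $q$ is a stationary density of Eq. (1). ∎
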